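\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}

\begin{document}
\title{Lyapunov-Based Kolmogorov-Arnold Network Adaptive Control with a Sharp Gain Condition and Near-Optimal Network Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Lyapunov-based Kolmogorov-Arnold Network (Lb-KAN) controller of Shen, Xue, Wang, and Dixon tracks asymptotically when its sliding-mode gain satisfies $k_s>\bar d+\bar\varepsilon+\bar R$. The three terms bound the disturbance, the reconstruction error, and a Taylor remainder that need not shrink as the network is refined. This paper reduces the condition to $k_s>\bar d$ for the same controller and the same all-layer update law, through the choice of network size, initial weights, and a scalar adaptation gain. One initialization serves every drift in a ball of $C^s$ and every reference whose orbit satisfies a given covering bound. If the orbit has dimension $q\ge1$, the gain $\bar d+\delta$ is attained with $\delta^{-q/s}$ weights up to logarithmic factors, and for $s\ge2$ the dependence on the state dimension is polynomial. The weights converge without persistent excitation, and the limiting network obeys a function approximation bound. A converse theorem shows that the threshold $\bar d$ and the exponent $q/s$ are optimal among adaptation laws whose updates vanish with the tracking error, the latter for networks of polylogarithmic depth and quasi-polynomially bounded weights.
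\end{abstract}

\section{Introduction}

Lyapunov-based deep neural network controllers adapt the weights of every layer during operation, using update laws obtained from a stability analysis \cite{Patil22,Patil24}. Shen, Xue, Wang, and Dixon \cite{Shen} brought this approach to Kolmogorov-Arnold Networks (KANs) \cite{Liu}, whose edges carry learnable splines. Their main theorem gives asymptotic tracking provided that the initial tracking and weight errors lie in a prescribed set and
\begin{equation}
k_s>\bar d+\bar\varepsilon+\bar R. \label{eq:old}
\end{equation}
Here $k_s$ is the sliding-mode gain, $\bar d$ bounds the disturbance, $\bar\varepsilon$ bounds the reconstruction error, and $\bar R$ bounds the remainder left by linearizing the network in its weights.

A main purpose of the network is to reduce the amplitude of the switching term, and \eqref{eq:old} does not certify such a reduction. If the zero vector is an admissible weight estimate, then $\bar\varepsilon+\bar R$ is at least half the oscillation of the drift along the reference, however fine the spline grid is (Section \ref{sec:compare}). The theorem also says nothing about the convergence of the weights or the accuracy of the learned function. The remainder is treated as a bounded disturbance in related work as well \cite{Patil22,Patil24,Patil26}.

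Other designs address parts of this problem. Feedback of the integral of the sign of the error gives asymptotic tracking with a continuous input, but requires a disturbance with bounded derivatives \cite{Patre}. Concurrent and deterministic learning give ultimate bounds on weight errors under excitation conditions \cite{Hart,WangHill,Yuan}. Networks that are linear in their weights have no remainder. Among these, lattices of basis functions grow exponentially with the state dimension \cite{Sanner}, while random features avoid this growth for drifts in a suitable kernel space \cite{Boffi}. Basis functions can also be placed along the orbit \cite{Guo} or added online \cite{Zhao}. Deep networks attain approximation rates governed by intrinsic dimension \cite{Nagler}, but such results do not show that a closed-loop update law finds suitable weights.

This paper determines how small the sliding-mode gain of the Lb-KAN controller can be, and how large the network must then be. There are three contributions. 1) Theorem \ref{thm:main} gives asymptotic tracking for every $k_s>\bar d$ and every positive proportional gain. It assumes no ideal weights, and the initialization uses only bounds on the drift and the reference. The size of the network is governed by a covering number of the reference orbit. 2) The weights converge without excitation, and the learned function satisfies an explicit error bound on the limit set of the reference. These two conclusions also hold under the hypotheses of \cite{Shen}. 3) Theorem \ref{thm:lower} shows that the gain condition is necessary and that the size is optimal up to logarithmic factors.

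Several ingredients are borrowed. The controller, update law, and Lyapunov function are those of \cite{Shen}. Scaling the output layer so that a network stays near its linearization is the lazy training of \cite{Chizat}. Shifted families of cubes go back to Kolmogorov \cite{Kolmogorov}, and matching the resolution to the distance from a set goes back to Whitney \cite{Whitney}. Hashed tables of weights are used in \cite{Albus} and, at several resolutions, in \cite{Muller}. The hash functions are those of Christiani, Pagh, and Thorup \cite{CPT}. The counting step in the converse is the classical entropy argument \cite{KT}.

\subsection*{Notation and Preliminaries}

The Euclidean norm is $\|\cdot\|$, and other $p$-norms carry a subscript. Distances to sets are measured in $\|\cdot\|_\infty$. A cube of radius $r$ is a closed ball of this norm, and $\N(E,r)$ is the least number of such cubes that cover $E$. Multi-indices are denoted by $\alpha$; at most $(n+1)^{s-1}$ multi-indices in $n$ variables satisfy $|\alpha|<s$. Bitwise addition modulo two is written $\oplus$. Solutions are understood in the sense of Filippov, so $\sgn(0)$ may take any value in $[-1,1]$. They exist locally and can be continued as long as they stay in a compact set \cite[\S7]{Filippov}. Differential relations hold for almost all time.

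\section{System Dynamics and Control Objective}

As in \cite{Shen}, the plant is
\begin{equation}
\dot x=f(x)+u+d(t), \label{eq:plant}
\end{equation}
with $x,u\in\rr^n$, an unknown drift $f$, and a measurable disturbance satisfying $\|d(t)\|\le\bar d$. The reference $x_d$ is continuously differentiable with $\|\dot x_d\|\le\bar v_d$. The tracking error is $e\triangleq x-x_d$, and $\Omega$ denotes the closure of $\{x_d(t):t\ge0\}$.

Let $\X\triangleq[-1,1]^n$. For an integer $s\ge1$ and a known constant $\bar f\ge1$, let $\F_s$ consist of the $C^s$ maps $\rr^n\to\rr^n$ whose components have all partial derivatives of orders $0,\dots,s$ bounded by $\bar f$ on $\X$.

\begin{assumption}\label{as:1}
The drift belongs to $\F_s$. For a known $\omega\in(0,\frac12)$, $\|e(0)\|\le\omega$ and $\|x_d(t)\|_\infty\le1-2\omega$ for all $t\ge0$.
\end{assumption}

After the state is rescaled, every $C^1$ drift, bounded reference, and bounded set of initial states satisfy this assumption with $s=1$ and some $\bar f$. Rescaling divides $k_s$ and $\bar d$ by the same number.

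Given a margin $\delta\in(0,1]$, the objective is to obtain $e(t)\to0$ with the sliding-mode gain $\bar d+\delta$. The associated spatial resolution is
\begin{equation}
\rho\triangleq\frac{1}{16n(n+1)}\left(\frac{\delta}{4\bar f}\right)^{1/s}. \label{eq:rho}
\end{equation}

\begin{assumption}\label{as:2}
A number $N\ge1/\rho$ with $\N(\Omega,\rho)\le N$ is known.
\end{assumption}

The value $N=\lceil1/\rho\rceil^n$ is always valid. For a periodic reference, $N=O(1/\rho)$ suffices, with a constant depending only on the length of the orbit. The location of $\Omega$ is never used in the design.

\section{Control Development}

\subsection{Lb-KAN Architecture}

Fix a spline degree $k\ge3$ and a grid size $G$. Let $B_1,\dots,B_{G+k}\in C^2(\rr)$ be the uniform B-splines of degree $k$ with knot spacing $2/G$ and centers $\xi_m\triangleq-1+(2m-k-1)/G$, and let $b(t)\triangleq t/(1+\exp(-t))$. A KAN with $L$ layers and shape $[n_1,\dots,n_{L+1}]$, where $n_1=n_{L+1}=n$, is the map $\Phi(x,\theta)\triangleq\eta_{L+1}$ given by $\eta_1=x$ and
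\begin{equation}
\eta_{l+1,j}=\sum_{i=1}^{n_l}\Big(\theta_{l,j,i,0}\,b(\eta_{l,i})+\sum_{m=1}^{G+k}\theta_{l,j,i,m}B_m(\eta_{l,i})\Big). \label{eq:kan}
\end{equation}
The entries of $\eta_{l+1}$ are called the nodes of layer $l$. The number of weights is $P\triangleq(G+k+1)\sum_ln_ln_{l+1}$, and $\Phi'\triangleq\partial\Phi/\partial\theta$.

\begin{lem}\label{lem:deriv}
Let $x\in\X$, $\bar\theta\ge1$, $\|\theta\|_\infty\le\bar\theta$, and $U\triangleq2\bar\theta P$. The first and second partial derivatives of each component of $\Phi$ with respect to the weights are bounded by $U^{2L}$ and $U^{4L}$, respectively.
\end{lem}
\begin{IEEEproof}
Each basis function is bounded at $t$ by $\max\{1,|t|\}$, and its first two derivatives are bounded by $P$ and $P^2$. Hence $\|\eta_l\|_\infty\le U^{l-1}$. Let $p_l$ and $q_l$ be the largest absolute first and second partial derivatives of the entries of $\eta_l$. Then $p_1=q_1=0$, and differentiating \eqref{eq:kan} gives
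\[
p_{l+1}\le U^{l-1}+\tfrac14U^2p_l,\qquad q_{l+1}\le Up_l+U^3p_l^2+U^2q_l .
\]
Since $U\ge3$, induction gives $p_{l+1}\le U^{2l}$ and $q_{l+1}\le U^{4l}$.
\end{IEEEproof}

Let $\sigma\triangleq(k+1)/G$. For $g:\rr\to\rr$, the Schoenberg spline $\Q g\triangleq\sum_mg(\xi_m)B_m$ is an admissible edge function. It has the following standard properties on $[-1,1]$ \cite{deBoor}.
\begin{itemize}
\item $\Q g(t)$ is a convex combination of the at most $k+1$ values $g(\xi_m)$ with $|\xi_m-t|<\sigma$.
\item $\Q g(t)=g(t)$ if $g$ is affine on $(t-\sigma,t+\sigma)$.
\item $\Q$ preserves monotonicity and maps $t^2$ to $t^2$ plus a constant.
\end{itemize}
Consequently, one layer can copy a node with values in $[-1,1]$. Two layers can multiply two such nodes exactly, since $tt'=(\frac{t+t'}2)^2-(\frac{t-t'}2)^2$. An edge can also reproduce any function on a lattice in $[-1,1]$ of spacing at least $2\sigma$, by applying $\Q$ to its nearest-point extension. This last operation is called a lookup.

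\subsection{Lb-KAN Weight Initialization}

The aim of this subsection is a weight vector $\theta^\circ$ at which the output vanishes and the Jacobian can represent any drift on any set of small covering number. Let $\ell$ be an integer with $2^\ell\ge N$, to be selected in Theorem \ref{thm:main}. The depth, the common width of the hidden layers, and the grid size are
\begin{equation}
L\triangleq2n\ell+2s+5,\qquad \bar n\triangleq(s+14)(n+1)^{s+2}\ell^3,\qquad G\triangleq(k+1)2^{\ell+10}. \label{eq:size}
\end{equation}
Thus $P=O(n^{2s+5}\ell^72^\ell)$, with a constant depending only on $s$ and $k$. For $j\ge0$, define
\[
h_j\triangleq2^{1-j},\qquad g_j\triangleq\frac{h_j}{8(n+1)},\qquad E_j\triangleq\bar f\,(nh_j)^s,
\]
and let $J$ be the least index with $E_J\le\delta/4$. Then $J\ge1$, and \eqref{eq:rho} gives $g_J>\rho\ge2^{-\ell}$. Put $D\triangleq4n\ell$ and $\mu\triangleq\ell+8$. Since also $2^\ell\ge16n(n+1)$, these choices imply
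\begin{equation}
J+2\le\ell,\qquad \mu\le3\ell,\qquad \sigma=2^{-\mu-2}\le\min\Big\{g_J,\frac1{2D}\Big\}. \label{eq:scales}
\end{equation}

Cells of the state space will be labeled by binary keys, and each key will be assigned $D$ addresses in $\{0,1\}^\mu$. Given tables $\Xi_{t,r}:\{0,1\}^{\mu+1}\to(\{0,1\}^\mu)^D$, define $a^t=(a^t_1,\dots,a^t_D)$ on keys of length $t$ by $a^0\triangleq0$ and
\begin{equation}
a^{t+1}(\kappa\zeta)\triangleq\bigoplus_{r=1}^D\Xi_{t,r}\big(a_r^t(\kappa),\zeta\big),\qquad \kappa\in\{0,1\}^t,\ \zeta\in\{0,1\}. \label{eq:hash}
\end{equation}
This recursion and its analysis are from \cite[Section 3.5]{CPT}. A proof is included for the constants needed here.

\begin{lem}\label{lem:hash}
The tables can be chosen so that, for every $t\le n\ell$ and every $S\subseteq\{0,1\}^t$ with $|S|\le2^\ell$,
\begin{equation}
\sum_{r=1}^D|a_r^t(S)|\ge\tfrac34D|S|. \label{eq:expand}
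\end{equation}
\end{lem}
\begin{IEEEproof}
The case $t=0$ is immediate. Suppose the claim holds for some $t<n\ell$. Splitting a set according to its last bit shows that the maps $\kappa\zeta\mapsto(a_r^t(\kappa),\zeta)$ also satisfy \eqref{eq:expand}. Since $\frac34>\frac12$, every nonempty set of at most $2^\ell$ keys therefore contains a key that reads an entry in \eqref{eq:hash} read by no other key of the set.

Choose all entries of $\Xi_{t,1},\dots,\Xi_{t,D}$ independently and uniformly. Removing such keys one at a time shows that the values of $a^{t+1}$ on any $m\le2^\ell$ keys are independent and uniform. Reveal their $Dm$ addresses in turn. Each repeats an earlier address with the same index $r$ with conditional probability at most $2^{\ell-\mu}=2^{-8}$. A violation of \eqref{eq:expand} requires more than $Dm/4$ repetitions, which has probability at most $2^{Dm}2^{-2Dm}$. There are at most $2^{n\ell m}$ sets of size $m$, and $\sum_{m\ge1}2^{(n\ell-D)m}<1$.
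\end{IEEEproof}

Fix such tables and write $a_r\triangleq a_r^{n\ell}$. The next lemma is a dual form of the $\ell_1$ isometry property of expanders \cite{Berinde}.

\begin{lem}\label{lem:table}
Let $S\subseteq\{0,1\}^{n\ell}$, $|S|\le2^\ell$, and $v:S\to\rr$. There is an array $Y$ on $\{1,\dots,D\}\times\{0,1\}^\mu$, with at most $D|S|$ nonzero entries and $\|Y\|_\infty\le2\|v\|_\infty/D$, such that $\sum_rY(r,a_r(\kappa))=v(\kappa)$ for all $\kappa\in S$.
\end{lem}
\begin{IEEEproof}
By Hall's theorem and \eqref{eq:expand} for the subsets of $S$, each $\kappa\in S$ can be given $3D/4$ of its positions $(r,a_r(\kappa))$, with no position given twice. Let $\mathcal Ev$ be the array equal to $4v(\kappa)/(3D)$ at the positions given to $\kappa$, and zero elsewhere. Let $(\mathcal AY)(\kappa)\triangleq\sum_rY(r,a_r(\kappa))$. Each key has $D/4$ remaining positions, so $\|\mathcal{AE}v-v\|_\infty\le\|v\|_\infty/3$. Hence $\mathcal{AE}$ has an inverse of norm at most $3/2$, and $Y=\mathcal E(\mathcal{AE})^{-1}v$ has the stated properties.
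\end{IEEEproof}

The vector $\theta^\circ$ is now built in four steps. Weights that are not mentioned are zero, and nodes are copied forward until they are used. Every node takes values in $[-1,1]$ for all $x\in\X$.

\emph{Step 1: Partitions of unity.} For $0\le j\le J$ and $0\le p\le n$, define the set of cut points $Z_{j,p}\triangleq h_j(\mathbb Z+\frac p{n+1})$. Let $\iota_{j,p}$ be the indicator of $\{t:\dist(t,Z_{j,p})<3g_j\}$, and let $\varphi$ be the Schoenberg spline of the indicator of $(\frac1{2(n+1)},\infty)$. By \eqref{eq:scales}, $\varphi(0)=0$ and $\varphi=1$ on $[\frac1{n+1},1]$, and $\varphi$ is nondecreasing on $[-1,1]$. With $c_{j,-1}\triangleq0$, the first three layers compute
\[
o_{j,p}\triangleq\frac1n\sum_{i=1}^n\Q\iota_{j,p}(x_i),\qquad
c_{j,p}\triangleq\frac1{n+1}\sum_{p'=0}^p\big(1-\varphi(o_{j,p'})\big),\qquad
\chi_{j,p}\triangleq\varphi(c_{j,p})-\varphi(c_{j,p-1}).
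\]
For fixed $j$, distinct sets $Z_{j,p}$ are at least $8g_j$ apart, so each coordinate of $x$ is closer than $4g_j$ to at most one of them. Since there are $n+1$ sets, $o_{j,p}=0$ for some $p$, and hence $c_{j,n}\ge\frac1{n+1}$. Moreover, if a coordinate is within $2g_j$ of $Z_{j,p}$, then $o_{j,p}\ge1/n$ and $c_{j,p}=c_{j,p-1}$. It follows that
\begin{equation}
\chi_{j,p}\ge0,\qquad\sum_{p=0}^n\chi_{j,p}=1,\qquad \chi_{j,p}(x)>0\ \Rightarrow\ \min_i\dist(x_i,Z_{j,p})>2g_j. \label{eq:gate}
\end{equation}

\emph{Step 2: Keys and local coordinates.} A channel is a triple $\nu=(j,p,p')$ with $1\le j\le J$ and $0\le p,p'\le n$. Put $\chi_\nu\triangleq\chi_{j,p}\chi_{j-1,p'}$ and $Z_\nu\triangleq Z_{j,p}\cup Z_{j-1,p'}$. The number of points of $Z_\nu\cap[-1,1]$ not exceeding $x_i$ is less than $2^{J+2}$, so it can be written with $\ell$ bits. Concatenating these numbers over $i$ gives the key $\kappa_\nu(x)\in\{0,1\}^{n\ell}$. Define the corner $y_{j,p}(x)\in\X$ and the local coordinates $\lambda_{j,p}(x)\in[0,1)^n$ by
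\[
y_{j,p}(x)_i\triangleq\max\big(\{-1\}\cup(Z_{j,p}\cap(-\infty,x_i])\big),\qquad \lambda_{j,p}(x)\triangleq\frac{x-y_{j,p}(x)}{h_j}.
\]
The key $\kappa_\nu(x)$ determines both $y_{j,p}(x)$ and $y_{j-1,p'}(x)$. Each key bit and each local coordinate is a function of a single $x_i$ that is locally affine off $Z_\nu$. Layer 1 computes the Schoenberg splines of these functions. By \eqref{eq:scales} and \eqref{eq:gate}, the computed values are exact whenever $\chi_\nu(x)>0$.

\emph{Step 3: Addresses.} In each channel, a pair $(a_r^t,\zeta)$ is stored in one node as a binary fraction with $\mu+1$ digits. Layer 2 forms these nodes for $t=0$, and each application of \eqref{eq:hash} takes two more layers. For each of the $D\mu$ output bits, the first layer averages the corresponding bits of the $D$ table entries, using lookups of spacing $2^{-\mu-1}$. The second layer recovers each parity by a lookup of spacing $1/D$, assembles the new binary fractions, and appends the next key bit if there is one. Both lookups are permitted by \eqref{eq:scales}. Thus layer $2n\ell+2$ contains $D$ nodes that encode $a_r(\kappa_\nu(x))$, $r=1,\dots,D$, whenever $\chi_\nu(x)>0$.

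\emph{Step 4: Output.} For $|\alpha|<s$, the product $\pi_{\nu,\alpha}\triangleq\chi_\nu\lambda_{j,p}^\alpha$ needs at most $s$ multiplications, so it is available by layer $2s+3$. It is exact on all of $\X$, since it vanishes when $\chi_\nu=0$. The products and the addresses are copied to layer $L-2$. Layer $L-1$ contains $n+1$ identical copies $z_{\nu,\alpha,0},\dots,z_{\nu,\alpha,n}$ of each $\pi_{\nu,\alpha}$, and layer $L$ computes
\begin{equation}
\Phi_i=\frac12\sum_{\nu,\alpha}\big(z_{\nu,\alpha,i}^2-z_{\nu,\alpha,0}^2\big),\qquad i=1,\dots,n. \label{eq:out}
\end{equation}

There are at most $\ell(n+1)^2$ channels. In any layer, a channel needs at most $D\mu+n\ell\le13n\ell^2$ nodes for its key and addresses, and at most $(s+1)(n+1)^s$ other nodes. The construction therefore fits within \eqref{eq:size}. Also, $\|\theta^\circ\|_\infty\le4$ because $|\xi_m|\le2$.

The terms of \eqref{eq:out} cancel whatever the weights of layers $1,\dots,L-2$ are, so only the last two layers contribute to the Jacobian at $\theta^\circ$. Since $b^2+\sum_mB_m^2\le2$ on $[-1,1]$, their contributions to the squared norm of its $i$-th row are at most $2\bar n^2$ and $2\bar n$. Hence
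\begin{equation}
\Phi(x,\theta^\circ)=0,\qquad\|\Phi_i'(x,\theta^\circ)\|\le2\bar n,\qquad x\in\X. \label{eq:zero}
\end{equation}
The approximation property of this Jacobian is stated in terms of
\[
W\triangleq E_0\sqrt{2(k+1)(n+1)^{s+2}\,2^\ell}.
\]

\begin{lem}\label{lem:approx}
Let $f\in\F_s$, and let $\X=\Omega_0\supseteq\Omega_1\supseteq\dots\supseteq\Omega_J$ satisfy $\N(\Omega_j,2g_j)\le2^\ell$ for $1\le j\le J$. There is a vector $w\in\rr^P$, supported on layer $L-1$, such that $\|w\|\le W$ and
\begin{equation}
\|f(x)-\Phi'(x,\theta^\circ)w\|_\infty\le
\begin{cases}\delta/4,&x\in\Omega_J,\\ 5(n+1)^{s-1}E_j,&x\in\Omega_j,\ 0\le j<J.\end{cases} \label{eq:approx}
\end{equation}
\end{lem}
\begin{IEEEproof}
Let $\T_y$ be the Taylor polynomial of $f$ of degree $s-1$ at $y$. For $x,y\in\X$ and $|\alpha|<s$,
\begin{equation}
\|\partial^\alpha(f-\T_y)(x)\|_\infty\le\bar f\,(n\|x-y\|_\infty)^{s-|\alpha|}. \label{eq:taylor}
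\end{equation}
Put $F_0\triangleq0$ and $F_j(x)\triangleq\sum_p\chi_{j,p}(x)\T_{y_{j,p}(x)}(x)$ for $j\ge1$. Then $\|f-F_j\|_\infty\le E_j$ on $\X$ for all $j\ge0$.

For a channel $\nu=(j,p,p')$, write $y=y_{j,p}(x)$ and $y'=y_{j-1,p'}(x)$, and read $\T_{y'}$ as zero if $j=1$. Expanding $\T_y-\T_{y'}$ about $y$ and using \eqref{eq:gate} gives
\begin{equation}
F_j-F_{j-1}=\sum_{p,p'}\sum_{|\alpha|<s}\pi_{\nu,\alpha}\,v_{\nu,\alpha}(\kappa_\nu),\qquad
v_{\nu,\alpha}\triangleq\frac{h_j^{|\alpha|}}{\alpha!}\,\partial^\alpha(f-\T_{y'})(y). \label{eq:tele}
\end{equation}
The coefficient $v_{\nu,\alpha}$ depends on $x$ only through the key, and $\|v_{\nu,\alpha}\|_\infty\le E_{j-1}$. For $j\ge2$ this bound follows from \eqref{eq:taylor} and $\|y-y'\|_\infty\le h_{j-1}$. For $j=1$ it follows from $h_1=1$.

Let $S_\nu\triangleq\{\kappa_\nu(x):x\in\Omega_j,\ \chi_\nu(x)>0\}$. Two points with $\chi_\nu>0$ and different keys are separated by a cut point in some coordinate, so by \eqref{eq:gate} they are more than $4g_j$ apart. They cannot lie in one cube of radius $2g_j$, and therefore $|S_\nu|\le2^\ell$. Apply Lemma \ref{lem:table} to each component of $v_{\nu,\alpha}$ on $S_\nu$, and collect the results in an $\rr^n$-valued array $Y_{\nu,\alpha}$.

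Define $w$ as follows. On the edge from the $r$-th address node of channel $\nu$ to $z_{\nu,\alpha,i}$, the coefficient of $B_m$ is $Y_{\nu,\alpha}(r,a)_i$ if $\xi_m$ is closer than $\sigma$ to the binary fraction encoding $a$. All other entries of $w$ are zero. Distinct addresses are at least $4\sigma$ apart, so $w$ is well defined, and each array entry is used at most $k+1$ times. Since $D\ge4$,
\[
\|w\|^2\le(k+1)(n+1)^{s+2}\sum_{j=1}^JD2^\ell\Big(\frac{2E_{j-1}}D\Big)^2\le W^2 .
\]
Differentiating \eqref{eq:out} gives $\Phi'(x,\theta^\circ)w=\sum_{j=1}^J\Delta_j(x)$, where
\[
\Delta_j(x)\triangleq\sum_{p,p'}\sum_{|\alpha|<s}\pi_{\nu,\alpha}(x)\sum_{r=1}^DY_{\nu,\alpha}\big(r,a_r(\kappa_\nu(x))\big).
\]
Channels with $\chi_\nu(x)=0$ contribute nothing, so their possibly inexact address nodes do not matter. By \eqref{eq:tele}, $\Delta_j=F_j-F_{j-1}$ on $\Omega_j$. On all of $\X$, the bound on the arrays gives $\|\Delta_j\|_\infty\le2(n+1)^{s-1}E_{j-1}$. For $x\in\Omega_j$, the first $j$ terms telescope, and so
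\[
\|f(x)-\Phi'(x,\theta^\circ)w\|_\infty\le E_j+2(n+1)^{s-1}\sum_{j'=j}^{J-1}E_{j'} .
\]
The last sum is empty for $j=J$ and is at most $2E_j$ otherwise.
\end{IEEEproof}

\subsection{Lb-KAN Weight Adaptation Law}

Write $\widehat\Phi\triangleq\Phi(x,\hat\theta)$ and $\widehat\Phi'\triangleq\Phi'(x,\hat\theta)$. All $P$ weights are updated by the law of \cite{Shen},
\begin{equation}
\dot{\hat\theta}=\proj\big(\Gamma\widehat\Phi'^\top e\big). \label{eq:law}
\end{equation}
Here $\Gamma$ is positive definite and $\proj$ is the projection operator associated with a convex set $\Theta$. It is the identity while $\hat\theta$ is interior to $\Theta$, does not increase the $\Gamma^{-1}$-weighted norm, and satisfies $(\theta-\hat\theta)^\top\Gamma^{-1}(\proj(y)-y)\ge0$ for $\theta\in\Theta$ \cite[Lemma E.1]{Krstic}.

Define $H\triangleq P(10P)^{4L}$ and $A\triangleq36HW^2/\delta$. Let $\theta^A$ be obtained from $\theta^\circ$ by multiplying the weights of layer $L$ by $A$. The initial estimate and the adaptation gain are selected as
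\begin{equation}
\hat\theta(0)=\theta^A,\qquad\Gamma=\Big(\frac W{A\omega}\Big)^2I_P, \label{eq:init}
\end{equation}
and the interior of $\Theta$ is taken to contain the closed unit ball about $\theta^A$.

The network is linear in its last layer. Thus $\Phi(x,\theta^A+\vartheta)=A\Phi(x,\theta^\circ+\vartheta')$, where $\vartheta'$ is $\vartheta$ with its last-layer entries divided by $A$. Since $\|\vartheta'\|\le\|\vartheta\|$, Lemma \ref{lem:deriv} with $\bar\theta=5$ gives the operator norm bound
\begin{equation}
\big\|\partial_\theta^2\Phi_i(x,\theta)\big\|\le AH,\qquad x\in\X,\ \|\theta-\theta^A\|\le1. \label{eq:hess}
\end{equation}

\subsection{Controller Design}

The control input is also that of \cite{Shen}:
\begin{equation}
u=-\widehat\Phi-k_ee-k_s\sgn(e)+\dot x_d. \label{eq:u}
\end{equation}
For any constant vector $\theta$, put $\tilde\theta\triangleq\theta-\hat\theta$, $\varepsilon\triangleq f(x)-\Phi(x,\theta)$, and $R\triangleq\Phi(x,\theta)-\widehat\Phi-\widehat\Phi'\tilde\theta$. Then \eqref{eq:plant} and \eqref{eq:u} give
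\begin{equation}
\dot e=f(x)-\widehat\Phi+d-k_ee-k_s\sgn(e),\qquad f(x)-\widehat\Phi=\widehat\Phi'\tilde\theta+\varepsilon+R. \label{eq:cl}
\end{equation}
The vector $\theta$ appears only in the analysis. It may therefore depend on the solution being analyzed, a freedom used below.

\section{Stability Analysis}

For $\theta\in\Theta$, let $V\triangleq\frac12e^\top e+\frac12\tilde\theta^\top\Gamma^{-1}\tilde\theta$. Every Filippov solution satisfies $e^\top\sgn(e)=\|e\|_1$, so \eqref{eq:law} and \eqref{eq:cl} imply
\begin{equation}
\dot V\le-k_e\|e\|^2-\big(k_s-\bar d-\|\varepsilon+R\|_\infty\big)\|e\|_1. \label{eq:vdot}
\end{equation}
A second consequence of \eqref{eq:cl} is obtained by integration. If $e(t)\to0$ and $I_m$ are intervals of a fixed positive length that tend to infinity, then
\begin{equation}
\limsup_{m\to\infty}\Big\|\frac1{|I_m|}\int_{I_m}\big(f(x)-\widehat\Phi+d\big)\,dt\Big\|_\infty\le k_s. \label{eq:avg}
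\end{equation}
Inequality \eqref{eq:avg} holds for any adaptation law.

\begin{lem}\label{lem:conv}
For any KAN and any positive definite $\Gamma$, consider a bounded solution of \eqref{eq:plant}, \eqref{eq:law}, and \eqref{eq:u} with $\int_0^\infty\|e\|_1dt<\infty$. Then $e\to0$, $\dot{\hat\theta}\to0$, and $\hat\theta$ converges to some $\theta_\infty$. Every limit point $y$ of $x_d(t)$ as $t\to\infty$ satisfies
\begin{equation}
\|f(y)-\Phi(y,\theta_\infty)\|_\infty\le k_s+\bar d. \label{eq:ident}
\end{equation}
\end{lem}
\begin{IEEEproof}
By \eqref{eq:cl}, $\dot e$ is bounded, so Barbalat's lemma gives $e\to0$. By \eqref{eq:law}, $\|\dot{\hat\theta}\|$ is bounded by a constant multiple of $\|e\|$. It therefore tends to zero and is integrable, so $\hat\theta$ converges. If $t_m\to\infty$ and $x_d(t_m)\to y$, then $\|x-y\|\le\bar v_d\tau+o(1)$ on $I_m=[t_m,t_m+\tau]$. Apply \eqref{eq:avg} and let $\tau\to0$.
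\end{IEEEproof}

Under the hypotheses of \cite[Theorem 1]{Shen}, the solution is bounded and the coefficient in parentheses in \eqref{eq:vdot} is at least $k_s-\bar d-\bar\varepsilon-\bar R>0$. Lemma \ref{lem:conv} thus adds weight convergence and \eqref{eq:ident} to that theorem. The main result removes $\bar\varepsilon$ and $\bar R$ from the gain condition. To state it, let
\[
\beta\triangleq\big\lceil80\cdot2^s(n+1)^{2s+1}\bar f/k_e\big\rceil .
\]
This number does not depend on $\delta$, and it equals one when $k_e$ is large enough.

\begin{thm}\label{thm:main}
Let $k_e>0$, $\delta\in(0,1]$, and
\begin{equation}
k_s\ge\bar d+\delta. \label{eq:gain}
\end{equation}
Select the KAN by \eqref{eq:size} and its initial weights and adaptation gain by \eqref{eq:init}, where $\ell$ satisfies either of the following:
\begin{enumerate}
\item[(a)] $2^\ell\ge\beta^nN$;
\item[(b)] $s\ge2$ and $2^\ell\ge\max\{2N,N^*\}$, where $N^*$ is a polynomial in $n,\bar f,k_e,1/k_e,k_s,\bar v_d$ whose degree and coefficients depend only on $s$ and $k$.
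\end{enumerate}
Then, for every drift, reference, and initial state satisfying Assumptions \ref{as:1} and \ref{as:2}, and every disturbance bounded by $\bar d$, each maximal solution under \eqref{eq:law} and \eqref{eq:u} exists for all $t\ge0$. The signals $x$, $\hat\theta$, and $u$ are bounded, and
\[
\lim_{t\to\infty}e(t)=0,\qquad\sup_{t\ge0}\|e(t)\|\le\sqrt2\,\omega,\qquad\int_0^\infty\|e\|_1\,dt\le\frac{2\omega^2}\delta .
\]
Moreover, $\hat\theta$ converges and its limit satisfies \eqref{eq:ident}.
\end{thm}
\begin{IEEEproof}
Consider any $T>0$ such that the solution exists on $[0,T]$ and satisfies there
\begin{equation}
\|e\|\le2\omega,\qquad\|\hat\theta-\theta^A\|\le\frac{3W}A,\qquad k_e\int_0^T\|e\|^2dt\le3\omega^2. \label{eq:boot}
\end{equation}
Every sufficiently small $T$ has this property. On $[0,T]$, the state lies in $\X$, and \eqref{eq:hess} applies because $3W/A\le1$. The proof selects a comparison vector $\theta$ for this interval and uses it to improve all three bounds.

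\emph{Choice of the sets in case (a).} For $1\le j\le J$, let $\Omega_j\triangleq\{y\in\X:\dist(y,\Omega)\le\beta g_j\}$. Since $\rho\le g_j$, this set is covered by $N$ cubes of radius $2\beta g_j$, and hence by $\beta^nN\le2^\ell$ cubes of radius $2g_j$.

\emph{Choice of the sets in case (b).} Here the coarse sets include the closed-loop trajectory itself. Let $j_0\triangleq\min\{J,\lceil\log_2\beta\rceil\}$. For $1\le j\le J$, let $\Omega_j$ be $\{y\in\X:\dist(y,\Omega)\le g_j\}$, enlarged by $x([0,T])$ when $j\le j_0$. These sets are nested. The $g_j$-neighborhood of $\Omega$ is covered by $N\le2^{\ell-1}$ cubes of radius $2g_j$. For $j\le j_0$, one has $g_j\ge g\triangleq1/(8(n+1)\beta)$, so it remains to cover the points $x(t)$ with $\|e(t)\|_\infty>g$.

By \eqref{eq:zero}, \eqref{eq:hess}, and \eqref{eq:boot},
\[
\|\widehat\Phi\|_\infty\le2\bar nA\cdot\frac{3W}A+\frac{AH}2\Big(\frac{3W}A\Big)^2\le6\bar nW+1 .
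\]
Hence $\|\dot x\|_\infty$ and $\|\dot e\|_\infty$ are at most $\bar v\triangleq6\bar nW+1+\bar f+k_e+2k_s+\bar v_d$ on $[0,T]$. Divide $[0,T]$ into intervals of length $g/(2\bar v)$, the last possibly shorter. The image of each interval under $x$ lies in one cube of radius $g$. If a full interval contains a time with $\|e\|_\infty>g$, then $\|e\|\ge g/2$ throughout it, so it contributes at least $g^3/(8\bar v)$ to $\int_0^T\|e\|^2dt\le1/k_e$. The number of additional cubes is therefore at most
\[
1+\frac{8\bar v}{k_eg^3}\le\Pi\,2^{3\ell/4}.
\]
Here $\Pi$ is a polynomial in $n,\bar f,k_e,1/k_e,k_s,\bar v_d$ determined by $s$ and $k$, because $\bar nW$ depends on $\ell$ only through the factor $\ell^32^{\ell/2}=O(2^{3\ell/4})$. With $N^*\triangleq(2\Pi)^4$, the number of additional cubes is at most $2^{\ell-1}$. Thus $\N(\Omega_j,2g_j)\le2^\ell$ in this case as well.

\emph{Approximation along the solution.} Let $w$ be given by Lemma \ref{lem:approx}. Suppose that $t\le T$ and $x(t)\in\Omega_j\setminus\Omega_{j+1}$ with $0\le j<J$. Since $h_j=16(n+1)g_{j+1}$, the definition of $\beta$ gives
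\[
5(n+1)^{s-1}E_j\le40\cdot2^s(n+1)^{2s}\bar f\,2^{-j(s-1)}g_{j+1}\le\frac{k_e}{2(n+1)}\,\beta\,2^{-j(s-1)}g_{j+1}.
\]
In case (a), $\|e(t)\|>\beta g_{j+1}$. In case (b), $\|e(t)\|>g_{j+1}$ and $j_0\le j<J$, so that $2^{j(s-1)}\ge\beta$. In both cases, \eqref{eq:approx} yields, on all of $[0,T]$,
\begin{equation}
\|f(x)-\Phi'(x,\theta^\circ)w\|_\infty\le\frac\delta4+\frac{k_e}{2(n+1)}\|e\|. \label{eq:sector}
\end{equation}

\emph{Lyapunov estimate.} Take $\theta\triangleq\theta^A+w/A\in\Theta$. Since $w$ has no entries in layer $L$, $\Phi'(x,\theta^A)w/A=\Phi'(x,\theta^\circ)w$. Also, $\Phi(x,\theta^A)=0$ and $\|\tilde\theta\|\le4W/A$. Taylor's theorem and \eqref{eq:hess} give
\[
\|\Phi(x,\theta)-\Phi'(x,\theta^\circ)w\|_\infty\le\frac{HW^2}{2A},\qquad\|R\|_\infty\le\frac{8HW^2}A .
\]
The sum of these bounds is at most $\delta/4$. Together with \eqref{eq:sector}, this shows $\|\varepsilon+R\|_\infty\le\frac\delta2+\frac{k_e}{2(n+1)}\|e\|$. Using \eqref{eq:gain} and $\|e\|_1\le\sqrt n\|e\|$ in \eqref{eq:vdot} gives
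\[
\dot V\le-\frac{k_e}2\|e\|^2-\frac\delta2\|e\|_1\quad\text{on }[0,T].
\]
By \eqref{eq:init} and $\|w\|\le W$, $V(0)\le\omega^2$. Therefore, on $[0,T]$,
\[
\|e\|\le\sqrt2\,\omega,\qquad\|\hat\theta-\theta^A\|\le\frac{(1+\sqrt2)W}A,\qquad k_e\int_0^T\|e\|^2dt\le2\omega^2,\qquad\int_0^T\|e\|_1dt\le\frac{2\omega^2}\delta .
\]
Although $\theta$ may depend on $T$, these bounds do not, and the first three are strictly stronger than \eqref{eq:boot}. By continuity and continuation of solutions, they hold for every $T$. Boundedness of $u$ follows from \eqref{eq:u}, and Lemma \ref{lem:conv} gives the remaining claims.
\end{IEEEproof}

\begin{rem}
The depth in \eqref{eq:size} allows one initialization to serve all references at once. If the reference is fixed before the weights are drawn, case (a) holds at the constant depth $L=2s+5$ with probability at least $1-2^{-n\ell}$. To see this, take the $a_r$ to be independent uniform linear maps $\mathbb F_2^{n\ell}\to\mathbb F_2^\mu$. They are computed from the key bits by one averaging layer and one parity layer. In case (a), the sets $S_\nu$ are determined by $\Omega$. For each $r$, a given key shares its address with another key of $S_\nu$ with probability at most $2^{-8}$. This happens for more than $D/4$ indices $r$ with probability at most $2^{-D}$. There are at most $\ell(n+1)^22^\ell\le2^{3n\ell}$ keys in all. With the stated probability, \eqref{eq:expand} therefore holds for every subset of every $S_\nu$, which is all that the proof of Lemma \ref{lem:table} requires.
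\end{rem}

\section{Optimality and Comparison}

\subsection{Necessary Gain and Network Size}

A reference is uniformly recurrent if, for every $r>0$, there is a $T$ such that $x_d$ comes within $r$ of every point of $\Omega$ during every time interval of length $T$. Periodic and quasi-periodic references have this property. The next theorem allows any adaptation law whose updates vanish asymptotically, and it allows the initial weights to depend on the drift.

\begin{thm}\label{thm:lower}
Let $x_d$ be nonconstant and uniformly recurrent with $\Omega\subseteq\X$, and let $\bar\theta\ge1$. Consider the controller \eqref{eq:u} with any KAN having $L$ layers and $P$ weights. Suppose that, for every $f\in\F_s$ and every disturbance bounded by $\bar d$, there is a solution with $e\to0$, $\dot{\hat\theta}\to0$, and $\|\hat\theta\|_\infty\le\bar\theta$. Then $k_s>\bar d$. Furthermore, there is a constant $c_s$, depending only on $s$, such that
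\begin{equation}
P\log_2\Big(1+\frac{(2\bar\theta P)^{2L+1}}\delta\Big)\ge n\,\N(\Omega,\rho') \label{eq:lower}
\end{equation}
whenever $\delta>0$, $k_s\le\bar d+\delta$, and $\rho'\triangleq c_s(\delta/\bar f)^{1/s}\le2$.
\end{thm}
\begin{IEEEproof}
Fix $f\in\F_s$ and $\tau>0$. Let $d$ have period $\tau$ and equal $\pm\bar d$ times each coordinate vector in turn, on intervals of length $\tau/(2n)$. Choose $t_m\to\infty$ such that $\hat\theta(t_m)$ converges, and call the limit $\theta_\tau$. Since $\dot{\hat\theta}\to0$, the convergence to $\theta_\tau$ is uniform on $[t_m,t_m+T]$ for every fixed $T$.

Fix $y\in\Omega$, a coordinate $i$, and a sign. By uniform recurrence, if $T$ is large enough, each of these windows contains an interval $I_m$ of length $\tau/(2n)$ on which $d_i=\pm\bar d$ with the chosen sign and $\|x_d-y\|\le(1+2\bar v_d)\tau$. By \eqref{eq:avg} and the uniform continuity of $f$ and $\Phi$ on compact sets,
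\[
|f_i(y)-\Phi_i(y,\theta_\tau)\pm\bar d|\le k_s+o(1)\quad\text{as }\tau\to0 .
\]
This holds for both signs. A limit point $\theta_f$ of $\theta_\tau$ as $\tau\to0$ therefore satisfies
\begin{equation}
\sup_{y\in\Omega}\|f(y)-\Phi(y,\theta_f)\|_\infty\le k_s-\bar d. \label{eq:nec}
\end{equation}
In particular, $k_s\ge\bar d$.

Let $y_1,\dots,y_K$ be a maximal subset of $\Omega$ with pairwise $\|\cdot\|_\infty$-distances greater than $\rho'$. Then $K\ge\N(\Omega,\rho')$. Fix a smooth $\psi_0:\rr\to[0,1]$ supported in $(-1,1)$ with $\psi_0(0)=1$, and let $\psi(x)\triangleq\prod_i\psi_0(x_i)$. Its partial derivatives of orders up to $s$ are bounded by a constant $c$ depending only on $s$. With $c_s\triangleq2(2c)^{1/s}$, the $2^{nK}$ drifts
\[
2\delta\sum_{m=1}^K\varsigma_m\,\psi\Big(\frac{2(x-y_m)}{\rho'}\Big),\qquad\varsigma_m\in\{-1,1\}^n,
\]
belong to $\F_s$, since the summands have disjoint supports. Any two of them differ by $4\delta$ in some component at some $y_m$. By \eqref{eq:nec}, the corresponding networks differ there by at least $2\delta$. By Lemma \ref{lem:deriv}, their weight vectors are at least $2\delta/(PU^{2L})$ apart in $\|\cdot\|_\infty$. The cube $[-\bar\theta,\bar\theta]^P$ contains at most $(1+U^{2L+1}/\delta)^P$ points with this separation, which proves \eqref{eq:lower}.

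If $k_s=\bar d$, then \eqref{eq:lower} holds for all small $\delta$, and its left side is $O(\log(1/\delta))$. Its right side is at least a positive multiple of $\delta^{-1/s}$, because $\Omega$ is connected and has positive diameter. This contradiction shows that $k_s>\bar d$.
\end{IEEEproof}

\begin{cor}\label{cor:rate}
Let $x_d$ satisfy Assumption \ref{as:1}, and suppose that $\N(\Omega,r)$ is of order $r^{-q}$ as $r\to0$, where $q\ge1$. Let $\delta\to0$ with the other data fixed. Asymptotic tracking for all $f\in\F_s$ with $k_s=\bar d+\delta$ is achieved by an Lb-KAN with
\[
G=O(\delta^{-q/s}),\qquad P=O\big(\delta^{-q/s}\log^7\tfrac1\delta\big),\qquad L=O\big(\log\tfrac1\delta\big),\qquad\log\bar\theta=O\big(\log^2\tfrac1\delta\big).
\]
If $x_d$ is uniformly recurrent, every design covered by Theorem \ref{thm:lower} with this gain and these bounds on $L$ and $\bar\theta$ has $P\ge c\,\delta^{-q/s}/\log^3\frac1\delta$ for some $c>0$.
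\end{cor}
\begin{IEEEproof}
Apply Theorem \ref{thm:main}(a) with the least admissible $\ell$, and note that $\|\hat\theta\|_\infty\le4A+1$. For the lower bound, one may assume $P\le\delta^{-q/s}$, in which case the logarithm in \eqref{eq:lower} is $O(\log^3\frac1\delta)$.
\end{IEEEproof}

The same argument gives the exponent $q/s$ whenever $L$ and $\log\bar\theta$ are polylogarithmic in $1/\delta$.

\subsection{Comparison with the Original Gain Condition}\label{sec:compare}

Suppose that $L\ge2$ and that the estimates over which $\bar R$ is taken include $\hat\theta=0$. At this estimate, $\widehat\Phi=0$, the inputs of the last layer vanish, and so do the derivatives with respect to all earlier layers. Hence $\widehat\Phi'\tilde\theta$ does not depend on $x$. By \eqref{eq:cl}, $f$ differs from a constant by $\varepsilon+R$, so \eqref{eq:old} forces
\[
k_s>\bar d+\tfrac12\sup_{y,y'\in\Omega}\|f(y)-f(y')\|
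\]
for every shape and every grid size.

In contrast, for a periodic reference, Corollary \ref{cor:rate} permits
\[
k_s=\bar d+O(G^{-s}),
\]
with depth and width polylogarithmic in $G$. For $s=k+1$, the whole excess over $\bar d$ has the order $G^{-k-1}$ that \cite{Shen} assigns to $\bar\varepsilon$ alone. That estimate of $\bar\varepsilon$ rests on \cite[Theorem 2.1]{Liu}, which assumes that the drift has a smooth Kolmogorov-Arnold representation. No such representation is needed here.

\section{Conclusions}

With a suitable size, initialization, and adaptation gain, the Lb-KAN controller tracks asymptotically under the sharp condition $k_s>\bar d$. Up to logarithmic factors, the required number of weights is determined by the smoothness of the drift and the covering numbers of the reference orbit. The weights converge without excitation, and the learned network has a guaranteed accuracy on the limit set of the reference.

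The improvement has a cost. The theorem of \cite{Shen} allows any shape and any adaptation gain, whereas Theorem \ref{thm:main} prescribes both. The constants, especially the output scale $A$, are far too large to serve as tuning rules, and no simulations are reported. Whether the same guarantees hold for small random initial weights remains open.

\end{document}
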